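# The Comparison of Queries in Label Efficient and Bandit Prediction in the Adversarial Setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential prediction with partial information, a forecaster competes with the best fixed decision but learns about the outcomes only through queries: an occasional label, the loss of one decision, or a noisy bit. The known bounds for these models suggest that the regret is governed by the amount of information received. This raises the question of when one kind of query can replace another in every prediction problem, and at what rate of exchange.

We answer this question for finite problems and the minimax pseudo-regret against adaptive adversaries. One system of queries gives asymptotically no larger regret than another in every problem if and only if each query of the second system is dominated, in the less noisy order of Körner and Marton, by a mixture of queries of the first. This is a counterpart for regret of Blackwell's theorem on the comparison of experiments, with a strictly weaker order. Under a mild condition, the sufficiency extends to bandit and other partial monitoring games. As consequences we obtain exact rates of exchange between labels, single losses, noisy answers and yes/no questions.

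## 1 Introduction

In a sequential decision problem a forecaster chooses an action in each of $n$ rounds and suffers a loss that depends on an outcome chosen by an adversary. Its regret is the excess of its cumulative loss over that of the best fixed action. Blackwell [1] and Hannan [2] showed that the regret can be kept sublinear when the outcomes are revealed; see [3] for a survey.

Often the outcomes are not revealed. In the *multi-armed bandit problem* [4] the forecaster sees only its own loss. In *label efficient prediction* [5] it sees the outcome in only a fraction of the rounds. Ottucsák and György [6] combined the two restrictions. They closed their paper by observing that in all four resulting models the regret bound is the same function of the *amount of information*, which they measured by the number of observed losses.

Later work determined or bounded the regret for many particular kinds of feedback. These include label efficient bandits [7], limited advice [8], messages of a few bits [9] and noisy losses [10]. For general finite games the exponent of $n$ is known [11–13], but it depends only on linear spans and is blind to the level of noise. These results do not say what the amount of information of an arbitrary query is, or when one query can be substituted for another.

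To our knowledge, the only general criterion available for this is Blackwell's [14]: a query can replace any garbling of itself. For a single decision this condition is also necessary. For independent samples, experiments have been compared through Fisher information [15] and Rényi divergences [16]. Those results do not cover an adversary that changes the distribution in every round in response to the forecaster.

We show that the right criterion for regret is the *less noisy* order, introduced by Körner and Marton [17] for broadcast channels. It is both sufficient and necessary, with no loss in the leading constant.

*Example 1.* In a cognitive packet network [18], the application behind [6], the source learns the state of the network from smart packets, which are costly. Suppose that a link is either congested or free. In one design every packet reports this bit, but the report is wrong with probability $0.4$. In another, a random fraction $\epsilon$ of the packets report it correctly and the others report nothing. How large must $\epsilon$ be for the second design to be at least as good, whatever the losses? The garbling criterion asks for $\epsilon=0.2$, and equating the capacities suggests $\epsilon\approx0.029$. By Theorem 3 below, the answer is exactly $0.04$.

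The proofs use several known tools. The recursion for the value is that of Aumann and Maschler [19], and its link with the normal distribution is due to Mertens and Zamir [20]. Differential equations have been applied to regret in [21, 22]. We pass to the limit as Barles and Souganidis [23] do, and we use semialgebraicity as Bewley and Kohlberg [24] do. Lemma 1 is an information ratio estimate in the style of [25, 12].

## 2 The model

A *channel* on a finite set $\mathcal X$ is a stochastic matrix $W(s|x)$ with finitely many answers $s$, each possible for some $x$. For $u\in\mathbb R^{\mathcal X}$ we write $uW(s)=\sum_xu(x)W(s|x)$.

A *game* $\Gamma$ has a finite set $\mathcal X$ of outcomes and a finite set of actions. Action $a$ has a loss vector $\ell_a\in\mathbb R^{\mathcal X}$ and a channel $W_a$. In round $t$ the adversary chooses $x_t$ and the forecaster simultaneously chooses $A_t$. Both may randomize. An answer $S_t$ is drawn from $W_{A_t}(\cdot|x_t)$, and both players see $A_t$ and $S_t$. The minimax regret is the usual pseudo-regret,
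$$R_n(\Gamma)=\min_{\text{forecaster}}\ \max_{\text{adversary}}\ \max_b\ \mathbb E\sum_{t=1}^n\big(\ell_{A_t}(x_t)-\ell_b(x_t)\big).$$
Asymptotic statements refer to a fixed game and $n\to\infty$. The letter $C$ denotes constants independent of $n$.

### 2.1 Queries: label efficient and bandit feedback

Let $\mathcal Y$ be a finite set of labels. A *query* is a channel on $\mathcal Y$, and a *query system* $\mathcal W$ is a finite nonempty set of queries. A *mixture* of $\mathcal W$ draws a member from a fixed distribution and returns its name and its answer.

A *problem* $\ell$ consists of a finite set $\mathcal Z$ of side information and finitely many decisions $i$, with losses $\ell_i(z,y)$. Together with $\mathcal W$ it defines a game on $\mathcal X=\mathcal Z\times\mathcal Y$. The action $(i,W)$ has loss $\ell_i$, and it returns $z$ together with an answer drawn from $W(\cdot|y)$. We denote this extended channel by $W$ too, and the minimax regret by $R_n(\ell,\mathcal W)$. We say that $\mathcal W$ *can replace* $\mathcal W'$ if
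$$R_n(\ell,\mathcal W)\le(1+o(1))\,R_n(\ell,\mathcal W')\qquad\text{for every problem }\ell .$$

For $0<\epsilon\le1$, the channel $W^\epsilon$ returns the answer of $W$ with probability $\epsilon$ and a blank otherwise. We define $\mathcal W^\epsilon$ and $\Gamma^\epsilon$ accordingly. If $W$ reveals the label, then $W^\epsilon$ is label efficient feedback. If $\Gamma$ is the bandit game on $\{0,1\}^N$, then $\Gamma^\epsilon$ is the model of [6] with binary losses.

### 2.2 Partial monitoring: the order of the regret

An action is *optimal* for a distribution $\nu$ on $\mathcal X$ if it minimizes $\langle\nu,\ell_a\rangle$. Let $\mathcal P$ contain one action for each loss vector that is the unique minimizer for some $\nu$. Every loss vector is bounded below by a convex combination of these, so the maximum over $b$ in $R_n$ may be restricted to $\mathcal P$. If $|\mathcal P|=1$, then $R_n=0$ whatever the channels are. We therefore assume $|\mathcal P|\ge2$.

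Let $\Lambda_a$ be the linear span of the functions $W_a(s|\cdot)$. Consider the following observability conditions.

- $(O_{2/3})$: For all $b,c\in\mathcal P$, we have $\ell_b-\ell_c\in\sum_a\Lambda_a$.
- $(O_{1/2})$: For every $\nu$, the same holds with the sum restricted to the actions satisfying $\langle\nu,\ell_a\rangle\le\max\{\langle\nu,\ell_b\rangle,\langle\nu,\ell_c\rangle\}$.

The *exponent* $\alpha$ of the game is $1/2$ if $(O_{1/2})$ holds, $2/3$ if only $(O_{2/3})$ holds, and $1$ otherwise.

**Theorem 1** (Bartók *et al.* [11]; see also [12]). *$R_n(\Gamma)=\Theta(n^\alpha)$.*

This is usually stated for deterministic answers, so we include a proof. The upper bound follows from (5) below, and the lower bound is in the Appendix.

### 2.3 Comparison of channels: the less noisy order

A channel $W$ is *less noisy* than $W'$ if $I(U;S)\ge I(U;S')$ for every pair $(U,X)$ of finite-valued random variables. Here $S$ and $S'$ are the answers of $W$ and $W'$ to $X$, and $I$ is mutual information. This holds when $W'$ is a garbling of $W$, but not only then. By the chain rule, the order is preserved when side information is appended.

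For a strictly positive distribution $\nu$ and a vector $u$ with zero sum, define the Fisher information
$$F_W(\nu,u)=\sum_s\frac{(uW(s))^2}{\nu W(s)} .$$

**Theorem 2** (Makur and Polyanskiy [26]). *$W$ is less noisy than $W'$ if and only if $F_W(\nu,u)\ge F_{W'}(\nu,u)$ for all such $\nu$ and $u$.*

In that case $uW=0$ implies $uW'=0$. Hence passing to less noisy channels preserves both observability conditions.

## 3 The Comparison of Queries

For a triple $(U,Z,Y)$ of finite-valued random variables with $Y\in\mathcal Y$, put
$$I_{\mathcal W}=\max_{W\in\mathcal W}I(U;S\mid Z),$$
where $S$ is the answer of $W$ to $Y$. Our main result says that this function of the triple is the amount of information of a query system.

**Theorem 3.** *For any query systems $\mathcal W$ and $\mathcal W'$ the following are equivalent.*

*(a) $\mathcal W$ can replace $\mathcal W'$.*

*(b) $I_{\mathcal W}\ge I_{\mathcal W'}$ for every triple.*

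*(c) For each $W'\in\mathcal W'$, some mixture of $\mathcal W$ is less noisy than $W'$.*

*Moreover, if $\lambda\ge1$ and $I_{\mathcal W'}>\lambda I_{\mathcal W}$ for some triple, then some problem satisfies*
$$\liminf_{n\to\infty}\frac{R_n(\ell,\mathcal W)}{R_n(\ell,\mathcal W')}>\sqrt\lambda .$$
*If $\mathcal W$ is a single query, this problem needs no side information.*

Since $I_{\mathcal W^\epsilon}=\epsilon I_{\mathcal W}$, we obtain an exact rate of exchange.

**Corollary 1.** *Let $\lambda(\mathcal W,\mathcal W')$ be the least $\lambda\ge0$ such that $I_{\mathcal W'}\le\lambda I_{\mathcal W}$ for every triple, or $\infty$ if there is none. Then $\mathcal W^\epsilon$ can replace $(\mathcal W')^{\epsilon'}$ if and only if $\epsilon\ge\lambda(\mathcal W,\mathcal W')\,\epsilon'$.*

The sufficiency also holds when the feedback is tied to the decision. Call a game *regular* if at least one of the following holds.

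- (R1) Each of its loss vectors occurs together with each of its channels.
- (R2) Actions that are simultaneously optimal for some distribution are also simultaneously optimal for a strictly positive one.

The games defined by a problem and a query system satisfy (R1). Condition (R2) holds for loss matrices in general position. It also holds for $N$ experts with outcomes in $\{0,1\}^N$ under any feedback, including bandit feedback, because all experts are optimal for the uniform distribution.

**Theorem 4.** *Let $\Gamma$ and $\Gamma'$ have the same actions and losses, and let $W_a$ be less noisy than $W'_a$ for every $a$. If $\Gamma'$ has exponent $1/2$, assume that $\Gamma$ is regular. Then*
$$R_n(\Gamma)\le(1+o(1))\,R_n(\Gamma').$$

The next theorem gives general forms of the two patterns observed in [6]. Part (i) also extends Theorem 4 to query rates $\epsilon_n\to0$ with $n\epsilon_n\to\infty$.

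**Theorem 5.** *(i) Let $\Gamma$ have exponent $\alpha$, and let $m=\lfloor n\epsilon\rfloor\ge1$. Then $|\epsilon R_n(\Gamma^\epsilon)-R_m(\Gamma)|\le Cm^{\alpha/2}$, where $C$ depends only on $\Gamma$.*

*(ii) Let $\mathcal Y=\{0,1\}^N$, and consider only problems whose losses are affine in $y$, as in routing. Queries of single coordinates at rate $\epsilon$ can replace labels at rate $\epsilon'$ in all these problems if and only if $\epsilon\ge N\epsilon'$.*

### 3.1 The Bayesian game

Draw the comparator $b$ from a prior $p$ and tell it only to the adversary. Let $V_n(p)$ be the value of this finite game. Then $V_n(p)=\min\sum_bp_b\rho_b$, where the minimum is over forecasters and $\rho_b$ is the worst-case expected regret against $b$. Thus $V_n$ is concave and continuous, and $R_n=\max_pV_n(p)$ by the minimax theorem.

If $b$ is optimal for some distribution, then $\rho_b\ge0$. So on the simplex $\Delta$ of priors on $\mathcal P$,
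$$V_n\ge0,\qquad V_n(p')\ge\theta V_n(p)\quad\text{whenever }p'\ge\theta p,\ \theta\ge0. \tag{1}$$

Let $\mathcal J(p)$ be the set of joint laws $J$ of $(b,x)$ with first marginal $p$. Given $J$, let $\nu$ be the law of $x$ and $\nu_b$ its conditional law given $b$, with $\nu_b=\nu$ if $p_b=0$. Put $r(J,a)=\mathbb E[\ell_a(x)-\ell_b(x)]$. Write $p+\xi$ for the posterior after the answer to action $a$, and $\mathbb E_a$ for the expectation over that answer. Then $V_0=0$ and
$$V_{k+1}=TV_k,\qquad Tf(p)=\max_{J\in\mathcal J(p)}\min_a\{r(J,a)+\mathbb E_af(p+\xi)\}. \tag{2}$$
Indeed, expected losses depend only on the conditional law of $x_t$ given $b$ and the past actions and answers. The adversary can choose these laws separately after each history, and backward induction gives (2).

We use the notation
$$\gamma_a=\langle\nu,\ell_a\rangle-\min_{a'}\langle\nu,\ell_{a'}\rangle,\qquad G=\sum_bp_b\langle\nu-\nu_b,\ell_b\rangle,\qquad d_{a,b}=\|(\nu_b-\nu)W_a\|_1 .$$
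Then
$$r(J,a)=\gamma_a-\sum_bp_b\gamma_b+G. \tag{3}$$
Bayes' rule, Jensen's inequality and the usual bound on the Hellinger affinity give
$$\mathbb E_a\xi_b^2\ge p_b^2d_{a,b}^2,\qquad \sqrt{p_b}-\mathbb E_a\sqrt{p_b+\xi_b}\ge\tfrac18\sqrt{p_b}\,d_{a,b}^2. \tag{4}$$

**Lemma 1.** *Assume $(O_\alpha)$. Let $t\ge1$, $\eta>0$, $p\in\Delta$, $J\in\mathcal J(p)$ and $p_c\ge1/(2|\mathcal P|)$. Suppose that $r(J,a)\ge\eta t^\alpha\sqrt{p_b}\,d_{a,b}^2$ for all $a$ and all $b\ne c$. Put $e_b=p_b\langle\nu_b-\nu,\ell_c-\ell_b\rangle$. Then*
$$|e_b|\le Cp_b^{1/4}t^{\alpha-1},\qquad\sum_bp_b\gamma_b\le G\le Ct^{\alpha-1},$$
*where $C$ depends only on the game and on $\eta$.*

*Proof.* We have $G=\sum_be_b$. Taking $\gamma_a=0$ in (3) gives $\sum_bp_b\gamma_b\le G$. Fix $b\ne c$ with $p_b>0$. Observability gives $|e_b|\le Cp_b\max_ad_{a,b}$, where the maximum is over the actions appearing in $(O_\alpha)$.

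If $\alpha=2/3$, then $d_{a,b}^2\le Cp_b^{-1/2}t^{-2/3}$ because $r$ is bounded, and the claim follows.

If $\alpha=1/2$, the actions in question satisfy $\gamma_a\le\max\{\gamma_b,\gamma_c\}\le CG/p_b$. Hence $r(J,a)\le CG/p_b$ and $d_{a,b}^2\le CGp_b^{-3/2}t^{-1/2}$, so
$$|e_b|\le Cp_b^{1/4}(Gt^{-1/2})^{1/2}.$$
Summing over $b$ gives $G\le Ct^{-1/2}$, and substituting this back completes the proof. □

Let $\Psi(p)=\sum_b\sqrt{p_b}$. For any $J$, either some action has $r(J,a)<t^\alpha(\Psi(p)-\mathbb E_a\Psi(p+\xi))$, or Lemma 1 applies by (4). In the second case an optimal action has $r(J,a)\le Ct^{\alpha-1}$. Since $\Psi$ is concave,
$$T(t^\alpha\Psi)\le t^\alpha\Psi+Ct^{\alpha-1}. \tag{5}$$
This is trivially true for $\alpha=1$ as well. Iterating with $t=n$ gives $V_n\le Cn^\alpha$.

### 3.2 Reduction to a single round

In this subsection $\Gamma$ and $\Gamma'$ have the same actions and losses, and both satisfy $(O_\alpha)$ for a given $\alpha\in\{1/2,2/3\}$. The symbols $V'$, $H'$ and $\mathbb E'_a$ refer to $\Gamma'$.

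Let $\Delta_K$ be the face of $\Delta$ spanned by $K\subseteq\mathcal P$, and let $p$ be in its relative interior. A *penalty* is a convex semialgebraic function $B$ on the tangent space of $\Delta_K$ that equals a positive definite quadratic form near $0$. On bounded sets we have $B(\xi)\ge\eta|\xi|^2$ for some $\eta>0$. Also, uniformly on bounded sets,
$$B(\zeta+\xi)-B(\zeta)-\langle\nabla B(\zeta),\xi\rangle=(1+o(1))B(\xi)\qquad(\zeta\to0). \tag{6}$$
For small $\xi$ this is an identity, and elsewhere it follows from uniform continuity.

Define
$$H_t(p,B)=t^{1-\alpha}\max_{J\in\mathcal J(p)}\min_a\{r(J,a)-t^\alpha\mathbb E_aB(\xi)\}.$$
Call $J$ *profitable* if the minimum is nonnegative. By (4) and Lemma 1, a profitable $J$ satisfies
$$G+\max_{b\in K}\gamma_b\le Ct^{\alpha-1}, \tag{7}$$
where $C$ depends only on the game and on lower bounds for $\eta$ and $\min_{b\in K}p_b$. In particular, $H_t$ is bounded above.

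By the Tarski–Seidenberg theorem, $H_t$ is a semialgebraic function of the real variable $t$. It is therefore eventually monotone [27], and it has a limit $H(p,B)\in[-\infty,\infty)$.

We can *move* a profitable $J$ to another prior $p'\in\Delta_K$ with $p'\ge\theta p$, where $0<\theta\le1$. The law $J'=\theta J+(p'-\theta p)\otimes\nu$ belongs to $\mathcal J(p')$. It has the same $\nu$, and its increments are $\theta\xi$. By (3) and (7),
$$r(J',a)\ge r(J,a)-C(1-\theta)t^{\alpha-1}. \tag{8}$$

Finally, put
$$\overline v(p)=\limsup_{n\to\infty,\ w\to p}n^{-\alpha}V_n(w),\qquad\underline v(p)=\liminf_{n\to\infty}n^{-\alpha}V'_n(p).$$
Both functions are bounded and nonnegative. The first is upper semicontinuous and the second is concave. By (1), $\underline v$ is lower semicontinuous, and it does not change if we also let $w\to p$ in its definition.

**Lemma 2.** *Suppose that $\overline v(p)>0$ and that, for some vector $q$ and penalty $B$,*
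$$\overline v(p+\xi)<\overline v(p)+\langle q,\xi\rangle-B(\xi)\qquad\text{for }0\ne\xi\in\Delta_K-p .$$
*Then $\alpha\overline v(p)\le H(p,B)$.*

*Proof.* Denote the right-hand side by $\psi(p+\xi)$. Let $p_c$ be the largest coordinate of $p$, and let $\Pi$ be the linear map that transfers all mass outside $K$ to $c$.

Along a subsequence, choose $w_n\to p$ with $n^{-\alpha}V_n(w_n)\to\overline v(p)$. Let $M_n\to\infty$ so slowly that the functions
$$\psi_n(w)=\psi(\Pi w)+M_n\sum_{b\notin K}\sqrt{w_b}$$
satisfy $\psi_n(w_n)\to\overline v(p)$. Let $(k,p^n)$ maximize
$$n^{-\alpha}\big(V_k(w)-k^\alpha\psi_n(w)\big)-(k/n-1)^2$$
over integers $n/2\le k\le2n$ and $w\in\Delta$.

The maximum is at least $-o(1)$. Hence any limit point $(\tau,w)$ of $(k/n,p^n)$ has $w\in\Delta_K$ and $\tau^\alpha(\overline v(w)-\psi(w))\ge(\tau-1)^2$. It follows that $k/n\to1$ and $p^n\to p$. With $m=k-1$, maximality gives
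$$V_m(w)\le m^\alpha\psi_n(w)+V_k(p^n)-k^\alpha\psi_n(p^n)+o(m^{\alpha-1})$$
uniformly in $w$. Inserting this in (2), we find $J\in\mathcal J(p^n)$ such that, for every $a$,
$$r(J,a)-m^\alpha\big[\psi_n(p^n)-\mathbb E_a\psi_n(p^n+\xi)\big]\ge(\alpha\overline v(p)-o(1))m^{\alpha-1}. \tag{9}$$
By (4) and (6), the bracket is at least
$$(1-o(1))\,\mathbb E_aB(\Pi\xi)+\frac{M_n}8\sum_{b\notin K}\sqrt{p^n_b}\,d_{a,b}^2 .$$
Since $(\Pi\xi)_b=\xi_b$ for $b\in K\setminus\{c\}$, Lemma 1 applies to $J$ with $t=m$ and a fixed $\eta$.

Now rename every comparator outside $K$ as $c$. This gives a law $\tilde J\in\mathcal J(\Pi p^n)$ with increments $\Pi\xi$. Since $p^n_b\to0$ for $b\notin K$, Lemma 1 yields
$$r(J,a)-r(\tilde J,a)=\sum_{b\notin K}\big(e_b+p_b^n(\gamma_c-\gamma_b)\big)\le o(m^{\alpha-1}).$$
In particular, $\tilde J$ is profitable for $B/2$.

Move $\tilde J$ to $p$, with $\theta\to1$ sufficiently slowly. The inequality $B(\theta\xi)\le\theta B(\xi)$ absorbs the factor $1-o(1)$. Then (8) and (9) give $H_m(p,B)\ge\alpha\overline v(p)-o(1)$. □

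**Lemma 3.** *Let $0<\theta<1$, and let $p'\in\Delta_K$ satisfy $p'\ge\theta p$. Suppose that, for some vector $q$ and penalty $B$,*
$$\underline v(p'+\theta\xi)>\underline v(p')+\langle q,\xi\rangle-B(\xi)\qquad\text{for }0\ne\xi\in\Delta_K-p .$$
*Then $H'(p,B)\le\alpha\underline v(p')+C(1-\theta)$, where $C$ depends on the same quantities as in (7).*

*Proof.* We may assume $H'(p,B)>0$. Denote the right-hand side of the hypothesis by $\psi(p'+\theta\xi)$, and let $D=p'+\theta(\Delta_K-p)$. Along a subsequence with $n^{-\alpha}V'_n(p')\to\underline v(p')$, minimize
$$n^{-\alpha}\big(V'_k(w)-k^\alpha\psi(w)\big)+(k/n-1)^2$$
over $n/2\le k\le2n$ and $w\in D$.

As before, the minimizers satisfy $k/n\to1$ and $p^n\to p'$. Put $m=k-1$. By minimality and (2), every $J'\in\mathcal J(p^n)$ whose posteriors all lie in $D$ satisfies
$$\min_a\Big\{r(J',a)-m^\alpha\big[\psi(p^n)-\mathbb E'_a\psi(p^n+\xi')\big]\Big\}\le(\alpha\underline v(p')+o(1))m^{\alpha-1},$$
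where $\xi'$ is the increment of $J'$.

Take $J$ attaining $H'_m(p,B)$, with increments $\xi$, and move it to $p^n$ with factor $\theta^2$. For large $n$ the posteriors $p^n+\theta^2\xi$ lie in $D$. By (6), the bracket equals $(1+o(1))\mathbb E'_aB(\theta\xi)$, which is eventually at most $\mathbb E'_aB(\xi)$. Now (8) gives the claim. □

**Lemma 4.** *Suppose that $H(p,B)\le H'(p,B)$ whenever $H(p,B)>0$. Then*
$$\limsup n^{-\alpha}R_n(\Gamma)\le\liminf n^{-\alpha}R_n(\Gamma').$$

*Proof.* It suffices to show that $\overline v\le\underline v$. If this fails, then for some $\delta>0$ the upper semicontinuous function
$$\overline v(w)-(1+\delta)\underline v(w)-2\delta(1-|w|^2)$$
has a positive maximum, at a point $\hat p$ in the relative interior of some $\Delta_K$. In particular, $\overline v(\hat p)>\underline v(\hat p)\ge0$. At a vertex we have $H\le0$, so Lemma 2 shows that $|K|\ge2$.

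Fix $0<\theta<1$ and define
$$\tilde v(w)=\underline v(\hat p)+\theta^{-1}\big[\underline v(\hat p+\theta(w-\hat p))-\underline v(\hat p)\big],$$
$$\phi(w)=(1+\delta)\tilde v(w)+2\delta(1-|w|^2)+\delta|w-\hat p|^2 .$$
These functions are concave on a neighborhood of $\Delta_K$ in its affine hull. By concavity, $\tilde v\ge\underline v$ on $\Delta_K$, with equality at $\hat p$. Hence $\hat p$ is the unique maximizer of $\overline v-\phi$ on $\Delta_K$.

Take points $p$ and $\omega$ near $\hat p$ as in Lemma 7 of the Appendix, and put
$$B_0(\xi)=\phi(\omega)+\langle\nabla\phi(\omega),\xi\rangle-\phi(\omega+\xi)\ \ge\ \delta|\xi|^2 .$$
By Lemma 8, there is a penalty $B$ with $B_0/(1+\delta)<B<B_0$ on $(\Delta_K-p)\setminus\{0\}$. The upper bound on $B$ gives the hypothesis of Lemma 2.

Let $p'=\hat p+\theta(\omega-\hat p)$. Then $p'\ge\theta p$ if $p$ and $\omega$ are close enough to $\hat p$. The function $\xi\mapsto\underline v(p'+\theta\xi)$ lies below its tangent at $0$ by exactly
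$$\frac{\theta\,(B_0(\xi)-\delta|\xi|^2)}{1+\delta},$$
which is less than $B(\xi)$ for $\xi\ne0$. So Lemma 3 applies too, and
$$\alpha\overline v(p)\le H(p,B)\le H'(p,B)\le\alpha\underline v(p')+C(1-\theta).$$
Here $C$ depends only on the game, $\delta$ and $\hat p$. Let $p,\omega\to\hat p$, and then let $\theta\to1$. As $\underline v$ is continuous in the relative interior of $\Delta_K$, we obtain $\overline v(\hat p)\le\underline v(\hat p)$, a contradiction. □

### 3.3 Sufficiency

The less noisy order compares only the second moments of the increment $\xi$. The next lemma shows that the adversary can keep all increments small, so that second moments are enough.

**Lemma 5.** *Let $\alpha=2/3$, or let $\alpha=1/2$ and $\Gamma$ be regular. If $H(p,B)>0$, then there are laws $J_n\in\mathcal J(p)$, with strictly positive outcome marginals $\nu^n$, such that*
$$\min_a\{r(J_n,a)-n^\alpha\mathbb E_aB(\xi)\}\ge(H(p,B)-o(1))\,n^{\alpha-1},$$
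$$\max_a\mathbb E_a|\xi|^2=o\big(\min_x\nu^n(x)\big). \tag{10}$$
*In particular, all possible increments tend to zero uniformly.*

*Proof.* Let $J$ attain $H_n(p,B)$. It is profitable for large $n$, so $\mathbb E_a|\xi|^2\le Cn^{-\alpha}r(J,a)$. Put
$$J_n=(1-\theta_n)J+\theta_n\,p\otimes\mu$$
for a strictly positive distribution $\mu$. Both $\mathbb E_aB(\xi)$ and $\mathbb E_a|\xi|^2$ are convex on $\mathcal J(p)$ and vanish at $p\otimes\mu$. So the mixing multiplies them by at most $1-\theta_n$, while $r$ changes linearly. It remains to choose $\mu$ and $\theta_n$.

If $\alpha=2/3$, then $\mathbb E_a|\xi|^2=O(n^{-2/3})$. Take $\mu$ uniform and $\theta_n=n^{-1/2}=o(n^{\alpha-1})$.

If $\alpha=1/2$ and (R1) holds, each channel belongs to some optimal action. For that action $r(J,a)\le G=O(n^{-1/2})$, so $\mathbb E_a|\xi|^2=O(1/n)$ for all $a$. Take $\mu$ uniform and $\theta_n=n^{-3/4}=o(n^{\alpha-1})$.

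If $\alpha=1/2$ and (R2) holds, then $\mathbb E_a|\xi|^2=O(n^{-1/2})$. By (7), all members of $K$ are optimal for any limit point of the outcome marginals of the laws $J$. Hence they are all optimal for some strictly positive $\mu$, and then $r(p\otimes\mu,a)\ge0$ for every $a$. Take $\theta_n=n^{-1/4}$.

The last assertion follows from (10), since every answer has probability at least $\min_x\nu^n(x)/C$. □

**Proof of Theorem 4.** Let $\alpha$ be the exponent of $\Gamma'$, and suppose first that $\alpha<1$. Then both games satisfy $(O_\alpha)$.

For a law $J$ with strictly positive $\nu$ and a vector $w$, put $u(x)=\sum_bw_b\big(J(b,x)-p_b\nu(x)\big)$. Bayes' rule gives $\mathbb E_a\langle w,\xi\rangle^2=F_{W_a}(\nu,u)$. A positive semidefinite quadratic form $Q$ is a sum of squares, so Theorem 2 yields
$$\mathbb E'_aQ(\xi)\le\mathbb E_aQ(\xi). \tag{11}$$

Suppose $H(p,B)>0$, and take $J_n$ from Lemma 5. By (11), property (10) holds in $\Gamma'$ too. Thus, for large $n$, all increments in both games lie in the region where $B$ is quadratic. Applying (11) again gives $H'(p,B)\ge H(p,B)$. Lemma 4 and the lower bound of Theorem 1 finish this case.

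Now let $\alpha=1$. Let $\rho(\Gamma)$ be the maximum of $\min_ar(J,a)$ over all priors and all laws $J$ for which $\xi=0$ under every action. Repeating such a law shows that $R_n(\Gamma)\ge n\rho(\Gamma)$. Conversely, the functions
$$J\mapsto\min_a\{r(J,a)-M\,\mathbb E_a|\xi|^2\}$$
are continuous and decrease in $M$. By compactness, for any $\eta>0$ one of them is at most $\rho(\Gamma)+\eta$ everywhere. Induction in (2) then gives $V_n(p)\le M(1-|p|^2)+n(\rho(\Gamma)+\eta)$. Therefore $R_n(\Gamma)/n\to\rho(\Gamma)$, and likewise for $\Gamma'$.

Since $uW_a=0$ implies $uW'_a=0$, we have $\rho(\Gamma)\le\rho(\Gamma')$. Finally, $\rho(\Gamma')>0$ by Theorem 1. □

### 3.4 Necessity

Suppose that $W'$ has more Fisher information than $W$ at one distribution $\nu$. This does not immediately give a smaller regret, because the adversary may play elsewhere. We therefore add a small term to the loss. It lets the forecaster profit whenever its estimate has a larger second moment than it has under $\nu$.

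**Lemma 6.** *Let $\nu$ be a strictly positive distribution on $\mathcal Z\times\mathcal Y$, and let $u$ have zero sum. Suppose that $F_{W'}(\nu,u)=1$ for some $W'\in\mathcal W'$, and that $F_W(\nu,u)\le\sigma^{-2}$ for all $W\in\mathcal W$. Whenever $1/\eta$ is a positive integer, there is a problem such that, for all large $n$,*
$$R_n(\ell,\mathcal W')\le\big(\sqrt{2/\pi}+C\eta\big)\sqrt n,\qquad R_n(\ell,\mathcal W)\ge\big(\sigma\sqrt{2/\pi}-C\eta\big)\sqrt n .$$
*The constant $C$ does not depend on $\eta$.*

*Proof.* Define
$$g(s)=\frac{uW'(s)}{\nu W'(s)},\qquad f(x)=\sum_sW'(s|x)g(s),\qquad h(x)=\sum_sW'(s|x)g(s)^2-1 .$$
Then $\langle\nu,f\rangle=\langle\nu,h\rangle=0$ and $\langle u,f\rangle=1$. The decisions are the numbers $i\in\{-1,-1+\eta,\dots,1\}$, and
$$\ell_i(x)=-i\,f(x)+\eta\,i^2h(x).$$

*The upper bound.* By the minimax theorem, it suffices to respond to a known prior on the comparator $b$ and a known adversary. Let $\mathcal F_t$ be the forecaster's information after round $t$, and put
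$$\beta_t=\mathbb E[b|\mathcal F_t],\qquad\kappa_t=\mathbb E[b^2|\mathcal F_t],\qquad h_t=\mathbb E[h(x_t)|\mathcal F_{t-1}],\qquad g_t=g(S_t).$$
Let $\tau$ be the first $t\ge0$ with $\kappa_t-\beta_t^2<2\eta^2$, or $n$ if there is none.

> **Algorithm 1.** In each round $t=1,\dots,n$:
>
> (1) If $t\le\tau$ and $h_t>0$, round $\beta_{t-1}$ at random to an adjacent decision, preserving the mean.
>
> (2) Otherwise draw the decision from the posterior law of $b$.
>
> (3) Ask the query $W'$ and update the posterior.

Both rules produce a decision with mean $\beta_{t-1}$. Its second moment is $\kappa_{t-1}$ under the second rule and at most $\kappa_{t-1}-\eta^2$ under the first. Hence the expected regret is at most
$$\mathbb E\sum_{t\le n}(\beta_t-\beta_{t-1})g_t-\eta\,\mathbb E\sum_{t\le n}(\kappa_t-\kappa_{t-1})g_t^2-\eta^3\,\mathbb E\sum_{t\le\tau}h_t^+ . \tag{12}$$
We have $\mathbb E\sum_t(\kappa_t-\kappa_{t-1})^2\le1$ and $\mathbb E\sum_{t>\tau}(\beta_t-\beta_{t-1})^2\le2\eta^2$. By the Cauchy–Schwarz inequality, the second term of (12) and the part $t>\tau$ of the first contribute at most $C\eta\sqrt n$.

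Let $M_t=\sum_{j\le t}(g_j-\mathbb E[g_j|\mathcal F_{j-1}])$. The rest of the first term equals $\mathbb E[\beta_\tau M_\tau]\le\mathbb E|M_\tau|$. The increments of $M_t$ are bounded and have conditional variance at most $1+h_t$.

Put $\chi(k,s)=\mathbb E|s+\sqrt k\,\mathcal N|$ with $\mathcal N$ standard normal. Then $\chi\ge|s|$, $\chi_k=\chi_{ss}/2$, $0\le\chi_{ss}\le k^{-1/2}$ and $|\chi_{sss}|\le C/k$. Taylor's formula, applied to $\chi((1+\eta)n-t,M_t)$ up to time $\tau$, gives
$$\mathbb E|M_\tau|\le\sqrt{2(1+\eta)n/\pi}+(\eta n)^{-1/2}\,\mathbb E\sum_{t\le\tau}h_t^++C/\eta .$$
For large $n$ the middle term is absorbed by the last term of (12). This proves the upper bound.

*The lower bound.* Use only the comparators $+1$ and $-1$, and identify a prior with the probability $p$ of $+1$. All decisions have zero expected loss under $\nu$, so $V_k\ge0$. For small $d>0$ consider
$$J(+1,\cdot)=p\nu+du,\qquad J(-1,\cdot)=(1-p)\nu-du .$$
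For every action, $r(J,a)=2d$. The increment of $p$ is $O(d)$ and has variance at most $d^2/\sigma^2$.

Following [20], let $\psi(p)$ be $2\sigma$ times the standard normal density at its $p$-quantile. Then $\psi\psi''=-4\sigma^2$ and $\psi(1/2)=\sigma\sqrt{2/\pi}$. We claim that, for large $n$,
$$V_k(p)\ge(1-\eta)\sqrt k\,\psi(p)-\eta\sqrt n,\qquad0\le k\le n. \tag{13}$$

In the step from $k$ to $k+1$ we may assume that the new right-hand side is positive. Then $\psi(p)\ge\eta$ and $k+1\ge\eta^2n/\sigma^2$. So $p$ lies in a fixed compact subinterval of $(0,1)$, and the choice $d=\psi(p)/(2\sqrt k)$ is feasible. By (2) and Taylor's formula,
$$V_{k+1}(p)\ge(1-\eta)\sqrt k\,\psi(p)+\frac{(1+\eta)\psi(p)}{2\sqrt k}-O(1/k)-\eta\sqrt n .$$
Since $\sqrt{k+1}-\sqrt k\le1/(2\sqrt k)$, this proves (13). Take $k=n$ and $p=1/2$. □

**Proof of Theorem 3.** Consider one more condition.

(d) We have $\max_{W\in\mathcal W}F_W(\nu,u)\ge\max_{W'\in\mathcal W'}F_{W'}(\nu,u)$ for every $\mathcal Z$, every strictly positive $\nu$ on $\mathcal Z\times\mathcal Y$, and every $u$ with $\sum_yu(z,y)=0$ for all $z$.

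(a)⇒(d). If (d) fails, then after rescaling $u$, Lemma 6 applies with some $\sigma>1$. For small $\eta$ it contradicts (a).

(b)⇒(d). Let $U$ be a random sign, and let $(Z,Y)$ have conditional law $\nu+tUu$. Then $I(U;S|Z)=t^2F_W(\nu,u)/2+O(t^3)$. Let $t\to0$.

(d)⇒(c). Fix $W'$. The vectors $(F_W(\nu,u)-F_{W'}(\nu,u))_{W\in\mathcal W}$ form a convex cone. Indeed, two of them are added by taking $\nu=(\nu_1,\nu_2)/2$ and $u=(u_1,u_2)/\sqrt2$ on the disjoint union of the sets of side information. By (d), this cone misses the open negative orthant. A separating hyperplane gives a probability vector $q$ with $\sum_Wq_WF_W\ge F_{W'}$ everywhere. The left-hand side is the Fisher information of a mixture, so Theorem 2 gives (c).

(c)⇒(b). Apply the definition of the less noisy order conditionally on $Z$. The information of a mixture is an average, and so it is at most the maximum.

(c)⇒(a). In the game of $(\ell,\mathcal W')$, replace each query by its less noisy mixture. The new game satisfies (R1), so Theorem 4 applies. A forecaster using $\mathcal W$ can simulate the new game.

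For the last assertions, apply the equivalence to $\mathcal W$ and $(\mathcal W')^{1/\lambda}$. The failure of (d) lets us use Lemma 6 with $\sigma>\sqrt\lambda$. If $\mathcal W$ is a single query, then by Theorem 2 condition (d) already fails with $|\mathcal Z|=1$. □

**Proof of Theorem 5.** (i) We use a standard estimate for averaged nonexpansive maps (cf. [28]). Let $U_k$ be $\epsilon$ times the value function of $\Gamma^\epsilon$. By (2),
$$U_{k+1}=(1-\epsilon)U_k+\epsilon\,TU_k .$$
The operator $T$ is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm. Hence $D(k,j)=\|U_k-V_j\|_\infty$ satisfies
$$D(k+1,j)\le(1-\epsilon)D(k,j)+\epsilon D(k,j-1),\qquad j\ge1 .$$
Let $N_k$ be binomial with parameters $k$ and $\epsilon$. For any $t\ge1$ we have
$$D(k,j)\le Ct^\alpha+Ct^{\alpha-1}\,\mathbb E|N_k-j| .$$
This follows from (1) and (5) when $k=0$ or $j=0$, and by induction in general. Take $k=n$, $j=m$ and $t=\sqrt m$.

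(ii) For sufficiency we may assume $\epsilon=N\epsilon'$, since answers can be discarded. Let $\Gamma$ query a uniformly random coordinate at rate $\epsilon$, and let $\Gamma'$ query the label at rate $\epsilon'$. Both games satisfy (R1) and $(O_{1/2})$. Suppose $H(p,B)>0$, and take $J_n$ from Lemma 5.

Under $J_n$, let $p^z$ be the posterior given $z$, and let $p^z+\zeta_j(z,y_j)$ be the posterior given $(z,y_j)$. Both $p^z-p$ and the $\zeta_j$ tend to zero uniformly. So, for large $n$,
$$J'_n(b,z,y)=\nu^n(z)\prod_{j}\nu^n(y_j|z)\,\Big(p^z+\sum_j\zeta_j(z,y_j)\Big)_b$$
is a law in $\mathcal J(p)$. It gives each triple $(b,z,y_j)$ the same distribution as $J_n$ does. Since the losses are affine, it has the same $r$.

Under $J'_n$, the $\zeta_j$ are independent and centered given $z$. All increments lie where $B$ equals a quadratic form $Q$. The expected penalty of $J'_n$ in $\Gamma'$ is therefore
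$$\mathbb EQ(p^z-p)+\epsilon'\sum_j\mathbb EQ(\zeta_j),$$
which is also the expected penalty of $J_n$ in $\Gamma$. Thus $H'(p,B)\ge H(p,B)$, and Lemma 4 and Theorem 1 apply.

For necessity, let $\mathcal Z=\{1,\dots,N\}$, let $\nu$ be uniform, and let $u(z,y)=\nu(z,y)(2y_z-1)/\sqrt{\epsilon'}$. The Fisher information is $1$ for labels and $\epsilon/(N\epsilon')$ for every coordinate query. In Lemma 6 we then have $h=0$, and $f$ is affine in $y$. If $\epsilon<N\epsilon'$, that lemma gives an affine problem in which the replacement fails. □

## 4 Conclusion

We have characterized when one system of queries can replace another in adversarial prediction. Table 1 lists some of the resulting rates of exchange.

| One query of this kind | Replaced by | Exact number needed |
|---|---|---|
| Answer of a channel $W$ | Labels | $\eta_{\mathrm{KL}}(W)$ |
| Bit flipped with probability $\delta$ | Correct bits | $(1-2\delta)^2$ |
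| Label with $M$ values | Deterministic questions with $k$ answers, $2\le k<M$ | $M/(k-1)$ |
| Label | Answers of a channel with positive entries | $\infty$ |
| Vector in $\{0,1\}^N$, affine losses | Single coordinates | $N$ |

**Table 1.** Rates of exchange that preserve the leading term of the minimax regret in every problem.

In the first row, $\eta_{\mathrm{KL}}(W)=\sup I(U;S)/I(U;Y)$ is the contraction coefficient of $W$. The second row is its known value for the binary symmetric channel [29]. The last row is Theorem 5(ii).

For the other two rows, fix $u$ with $u(y)=1$, and let $\nu(y)\to0$ while the other probabilities stay bounded below. Then $\nu(y)F_W(\nu,u)$ tends to the probability, under the label $y$, of an answer that no other label can produce. This is zero for a channel with positive entries. A question with $k<M$ answers identifies at most $k-1$ labels, so Theorem 3(c) shows that $M/(k-1)$ questions are needed. Testing $k-1$ uniformly chosen labels attains this number. In particular, for $M\ge3$ a label is worth $M$ yes/no questions, rather than $\log_2M$.

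Our results concern a fixed finite problem and the pseudo-regret against adaptive adversaries. We have not proved the same comparison for oblivious adversaries or for bounds that hold with high probability. We also do not know whether regularity can be omitted from Theorem 4.

## 5 Appendix

We recall a standard device from the theory of viscosity solutions. It combines the lemma of Jensen with the theorem of Alexandrov that a concave function is twice differentiable almost everywhere [30, Appendix].

**Lemma 7.** *Let $D\subset\mathbb R^d$ be compact and convex. Let $v$ be bounded and upper semicontinuous on $D$, and let $\phi$ be concave on a neighborhood of $D$. Suppose that $v-\phi$ has a unique maximizer $\hat p$, in the interior of $D$. Then there are points $p,\omega$ arbitrarily close to $\hat p$, with $v(p)$ arbitrarily close to $v(\hat p)$, such that $\phi$ is twice differentiable at $\omega$ and, for some $q$,*
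$$v(p+\xi)-\phi(\omega+\xi)\le v(p)-\phi(\omega)+\langle q,\xi\rangle,\qquad\xi\in D-p .$$

*Proof.* Let $D'$ be a small compact convex neighborhood of $D$. Maximize
$$v(p)-L|p-\omega|^2-\phi(\omega)-\langle q,\omega\rangle$$
over $(p,\omega)\in D\times D'$. As $L\to\infty$ and $q\to0$, the maximizers tend to $(\hat p,\hat p)$, and $v(p)\to v(\hat p)$. Comparison with $(p+\xi,\omega+\xi)$ gives the inequality.

Fix a large $L$, and put $f(\omega)=\max_p\{v(p)-L|p-\omega|^2\}-\phi(\omega)$. Then $f+L|\cdot|^2$ is convex. Let $\Omega$ be the compact set of maximizers $\omega$ obtained as $q$ ranges over a small closed ball. At each point of $\Omega$, the function $f$ is touched from above by a plane of slope $q$, and from below by a paraboloid of fixed curvature. Hence $\nabla f=q$ there, and $\nabla f$ is Lipschitz on $\Omega$. Its image is a ball, so $\Omega$ has positive measure. Therefore $\Omega$ contains a point where $\phi$ is twice differentiable. □

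**Lemma 8.** *Let $D$ be a compact convex neighborhood of $0$. Let $B_0$ be convex on a neighborhood of $D$, with $B_0(\xi)=Q(\xi)+o(|\xi|^2)$ for a positive definite form $Q$. For every $\delta>0$ there is a penalty $B$ with $B_0/(1+\delta)<B<B_0$ on $D\setminus\{0\}$.*

*Proof.* Given $\eta>0$, choose $r$ such that $(1-\eta)Q\le B_0\le(1+\eta)Q$ on $\{Q\le4r^2\}$. Let $B_1=(1-\eta)Q$ on $\{Q\le r^2\}$, and $B_1=(1-\eta)(2r\sqrt Q-r^2)$ elsewhere. Then $B_1$ is convex, and $B_1\le B_0$ on $D$ by the convexity of $B_0$.

By compactness, there are finitely many affine functions, strictly below $B_0$ on $D$, whose maximum $B_2$ is at least $(1-\eta)B_0$ on $D\cap\{Q\ge r^2\}$. They are negative near $0$. For small $\eta$, the function $B=(1-\eta)\max\{B_1,B_2\}$ has the required properties. □

**Proof of the lower bound in Theorem 1.** We follow [11, 12]. Call $b,c\in\mathcal P$ *neighbors at* $\mu$ if $\mu$ is strictly positive and they are the only members of $\mathcal P$ optimal for it. Let $A(\mu)$ be the set of all actions optimal for $\mu$.

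Fix $\nu$ and $b,c\in\mathcal P$. A small perturbation of $\nu$ adds no action to the set in $(O_{1/2})$, so we may take $\nu$ in general position. Join $\nu$ by generic segments to distributions for which $\ell_b$ and $\ell_c$, respectively, are the unique minimizers. Along each segment the minimal expected loss is concave and piecewise linear, and two neighbors are optimal at each breakpoint. By concavity, actions that are optimal closer to $\nu$ have no larger loss at $\nu$. Thus $\ell_b-\ell_c$ is a sum of differences of neighbors, at points $\mu$ for which $A(\mu)$ lies within the set in $(O_{1/2})$.

Consequently there are neighbors $b,c$ at some $\mu$, and a vector $u$ with zero sum and $\langle u,\ell_c-\ell_b\rangle=1$, with the following properties. If $\alpha=2/3$, then $uW_a=0$ for all $a\in A(\mu)$. If $\alpha=1$, then $uW_a=0$ for all $a$.

Draw the outcomes independently from $\mu+\delta u$ or from $\mu-\delta u$, where $\delta=c_0n^{\alpha-1}$ and $c_0$ is small. The excess losses of any action under these two laws are nonnegative and sum to at least $\delta$. Outside $A(\mu)$ both are at least a positive constant.

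Suppose that a forecaster has regret at most $n^\alpha$. By the chain rule, the relative entropy between the two laws of its observations is at most $C\delta^2n$ if $\alpha=1/2$, at most $C\delta^2n^{2/3}$ if $\alpha=2/3$, and zero if $\alpha=1$. In each case it is at most $Cc_0^2$. For small $c_0$, Pinsker's inequality shows that the two regrets sum to at least $n\delta/2=c_0n^\alpha/2$. □
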